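\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\REV}{\mathbf{REV}}
\newcommand{\SPA}{\mathbf{SPA}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Revenue of Symmetric Bayes--Nash Equilibria\\ in Two-round Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the two-round auction of Zhong, Yan, Wang, Huang and Zhong, a lottery over ranks selects $\alpha\ge2$ finalists from the $\theta$ highest first-round bids. Finalists may raise their bids but not lower them, and bidders may overbid in order to qualify. We determine, up to constant factors, how much the seller can gain from this when values are private and i.i.d., there is no reserve price, and bidders play a symmetric Bayes--Nash equilibrium with dominant strategies in the second round.

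If higher ranks are selected at least as often as lower ranks, the largest possible ratio of revenue to second-price revenue is $\Theta(\theta/\alpha)$. The lower bound is an explicit equilibrium for an irregular distribution. The upper bound holds for every distribution with finite mean and every such equilibrium. For lotteries of product form with nonincreasing weights, the ratio is at most an absolute constant. Without monotonicity it is unbounded, already with three bidders.
\end{abstract}

\section{Introduction}

Many sales begin with a round of binding offers, from which the seller draws up a shortlist. Zhong, Yan, Wang, Huang and Zhong~\cite{zhong} model the shortlist as a lottery that selects $\alpha$ of the $\theta$ highest bidders. They observe that a truthful second round does not make the whole auction truthful: a bidder may bid above her value to improve her chance of being selected.

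Can the seller profit from this risky bidding? Zhong et al.\ study the question when the bidders know one another's values. For $\theta=\alpha+1$ and a second-price final round, the equilibria they compute earn less than an ordinary second-price auction. They conjecture that revenue improves as more bidders get a chance of selection, that is, as $\theta$ grows.

We ask the same question for independent and identically distributed private values. Here one might expect no gain at all. The auction is anonymous, it always sells, and its rules contain no reserve, fee or markup. For regular distributions, Myerson's theory~\cite{myerson} does rule out a gain. For general distributions, however, the gain can be arbitrarily large, and its size depends on how the lottery treats higher ranks. Comparing the best symmetric equilibrium with the second-price auction, we prove the following.

\begin{itemize}
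\item Under the monotonic condition of~\cite{zhong}, that the chance of selection does not fall as the rank improves, the largest revenue ratio is $\Theta(\theta/\alpha)$. For fixed $\alpha$, this is a Bayesian form of their conjecture with the exact order of growth.
\item If every shortlist becomes at least as likely when one member is replaced by a higher-ranked bidder, the ratio is at most $52$ for all $\theta$. This covers the product-form lotteries used in the revenue analysis of~\cite{zhong}. The ratio can still exceed $1$, even with three bidders.
\item With no monotonicity, the ratio is unbounded for $\theta=3$ and $\alpha=2$.
\end{itemize}

In the equilibrium behind the lower bound, bidders use only finitely many, widely separated bids. Every bid is allowed, but the lottery makes the bids in between expensive. The seller thus earns as if she had imposed a coarse grid of prices, although the rules contain none.

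\subsection{Related Work}

Perry, Wolfstetter and Zamir~\cite{pwz} show that a two-round auction admitting the two highest bidders matches the revenue of the English auction. Apart from~\cite{zhong}, the closest work is that of Anderlini and Kim~\cite{ak}. There, bidders commit to their bids while competing for the right to face one designated bidder. They overbid, and revenue exceeds that of the second-price auction if they are numerous and the designated bidder is strong enough. So the idea that overbidding to qualify can raise revenue is due to~\cite{zhong,ak}. The gain in~\cite{ak} uses asymmetric rules and asymmetric bidders. In our setting the rules, the priors and the strategies are all symmetric.

Overbidding also occurs in $k$th-price auctions. With complete information it can raise revenue~\cite{tauman,ms,gz}. With i.i.d.\ continuous values, the increasing equilibria studied in~\cite{kl,mt,ns} are revenue equivalent to the second-price auction for risk-neutral bidders. For i.i.d.\ continuous values, rank-based auctions with first-price or all-pay payments have a unique equilibrium, which orders the bidders by value~\cite{ch}. Revenue equivalence is known to fail when types pool; see \cite[Section~2.6.2]{nedelec} for an example with zero revenue. It is also classical that a seller can gain by writing pools or coarse bids into the rules~\cite{myerson,mr}, and Fu et al.~\cite{fu} improve on the worst-case guarantee of the second-price auction with a random markup. In our construction the pools and markups come from the equilibrium. We know of no earlier bounds on the resulting gain.

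Our upper bound charges the cost of a deviation to the equilibrium revenue. We borrow this style of argument from the price-of-anarchy literature~\cite{st,hht}, where it gives lower bounds on welfare and revenue. We use it to bound revenue from above.

\subsection{Organization}

Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, and proves its upper and lower bounds in turn. Section~\ref{sec:three} gives the two examples with three bidders.

\section{Two-round Auctions}
\label{sec:model}

One item is sold to $n$ risk-neutral bidders with quasi-linear utility. Their private values are drawn independently from a distribution $F$ on $[0,\infty)$ with finite mean. Fix integers $n\ge\theta\ge\alpha\ge2$, and write $\rho=\theta/\alpha$ and $[m]=\{1,\dots,m\}$.

\begin{itemize}
\item In the first round, bidder $i$ bids $b_i\ge0$. Bidders are ranked by bid, rank $1$ being the highest. An $\alpha$-element set $S\subseteq[\theta]$ is drawn with probability $Y(S)$, independently of the bids. The bidders whose ranks lie in $S$ are the \emph{finalists}.
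\item In the second round, each finalist makes a final bid $s_i\ge b_i$. The $j$th highest finalist wins with probability $x_j$, where $x_1\ge\dots\ge x_\beta>0$ sum to $1$, $\beta\le\alpha$, and $x_j=0$ for $j>\beta$. Payments are given by Myerson's formula.
\item Ties in both rounds are broken by one uniformly random priority order.
\end{itemize}

Let $s_{(j)}$ be the $j$th highest final bid among the finalists, with $s_{(\alpha+1)}=0$. The $j$th highest finalist pays $\sum_{\ell\ge j}(x_\ell-x_{\ell+1})s_{(\ell+1)}$ in expectation. We use the following standard equivalent form. Draw $\ell$ with probability $\mu_\ell=\ell(x_\ell-x_{\ell+1})$, choose the winner uniformly from the $\ell$ highest finalists, and charge her the price $\Pi=s_{(\ell+1)}$. For $\beta=1$ this is a second-price auction among the finalists.

\paragraph{Remark.} As in the utility and revenue formulas of~\cite{zhong}, a first-round bid is a floor on the bidder's final bid, not on her payment. There are no reserve prices.

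\subsection{Lotteries for the First Round}

Let $y_i=\Pr[i\in S]$, so that $y_1+\dots+y_\theta=\alpha$.

\begin{definition}
The lottery $Y$ is \emph{monotone} if $y_1\ge y_2\ge\dots\ge y_\theta$. It is \emph{strongly monotone} if $Y((S\setminus\{j\})\cup\{i\})\ge Y(S)$ whenever $i<j$, $j\in S$ and $i\notin S$.
\end{definition}

Summing the last inequality over $S$ shows that strongly monotone lotteries are monotone. A \emph{product lottery}, $Y(S)\propto\prod_{i\in S}a_i$ with weights $a_1\ge\dots\ge a_\theta>0$, is strongly monotone.

\subsection{Preliminary}

Whatever the other finalists do, the final bid $\max(b,v)$ is optimal for a finalist with value $v$ and first-round bid $b$. We assume that this dominant strategy is played, so it does not matter what is disclosed between the rounds. We call $\max(b,v)$ a bidder's final bid even if she is not selected. We do not assume that the two bids coincide.

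\begin{definition}
A \emph{symmetric equilibrium} is a possibly randomized map from values to first-round bids that is a best response, for $F$-almost every value, when all other bidders use it. Its revenue is $\REV=\E[\Pi]$.
\end{definition}

The benchmark $\SPA$ is the expected second-highest value. Under truthful bidding the price never exceeds the second-highest value, and it equals that value if $\beta=1$ and $S=[\alpha]$ always. Hence $\SPA$ is also the best revenue of a truthful two-round auction.

\section{Revenue bounds for two-round auctions}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $n\ge\theta\ge\alpha\ge2$ and $\rho=\theta/\alpha$.
\begin{enumerate}
\item If the lottery is monotone, then $\REV\le(44\rho+30)\,\SPA$ for every $F$ with finite mean, every second round $(x_j)$ and every symmetric equilibrium.
\item If the lottery is strongly monotone, the same holds with $\REV\le52\,\SPA$.
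\item If $\rho\ge722$ and $\beta=1$, there are a monotone lottery, a finitely supported $F$ and a pure symmetric equilibrium with
\[
\REV>\frac{\rho}{600}\,\SPA>0 .
\]
Every positive value has a unique optimal first-round bid. The lottery can be chosen with full support and $y_1>\dots>y_\theta$, and $F$ can be replaced by a distribution that has a density apart from an atom at $0$.
\end{enumerate}
\end{theorem}

The monotone lottery $S=[\alpha]$ achieves ratio $1$. So for all $n\ge\theta\ge\alpha\ge2$, the supremum of $\REV/\SPA$ over monotone lotteries, second rounds, distributions and symmetric equilibria lies between $\rho/722$ and $44\rho+30$.

The upper bounds rest on a lemma that limits the expected number of high bids, given that the price is high. Fix a common strategy and a threshold $t\ge0$. Let $N$ be the number of first-round bids above $t$, and let $\lambda=\lambda(t)=\E[N]$. Let $D_\ell$ be the event that more than $\ell$ finalists have final bids above $t$. Then
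\[
R(t):=\Pr[\Pi>t]=\sum_\ell\mu_\ell\Pr[D_\ell],\qquad \REV=\int_0^\infty R(t)\,dt .
\]

\begin{lemma}[Number of high bids]
\label{lem:crowd}
For every $\ell\ge1$,
\[
\E[N\one_{D_\ell}]\le\kappa\,\ell\max(1,\lambda)\Pr[D_\ell],
\]
where $\kappa=4\rho+1$ for monotone lotteries and $\kappa=3$ for strongly monotone lotteries.
\end{lemma}

\begin{proof}
Write $D=D_\ell$. We may assume $\ell<\alpha$, since otherwise $D$ is empty.

(i) \emph{Monotone lotteries.} Put $m=\min(\theta,\lceil2\ell\rho\rceil)$ and $J=|S\cap[m]|$. We claim that $\Pr[J>\ell]\ge1/(2\rho)$. This is clear if $m=\theta$. Otherwise, monotonicity gives $\E[J]\ge m/\rho$, and $J\le\ell+m\one\{J>\ell\}$ gives $\Pr[J>\ell]\ge1/\rho-\ell/m\ge1/(2\rho)$.

The events $N\ge m$ and $J>\ell$ are independent, and together they imply $D$. Hence $\Pr[N\ge m]\le2\rho\Pr[D]$. Next, $(N-m)^+$ counts the bidders $i$ such that $b_i>t$ and at least $m$ of $b_1,\dots,b_{i-1}$ exceed $t$. By independence, $\E[(N-m)^+]\le\lambda\Pr[N\ge m]$. Therefore
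\[
\E[N\one_D]\le m\Pr[D]+\E[(N-m)^+]\le(2\ell\rho+1+2\rho\lambda)\Pr[D],
\]
which gives $\kappa=4\rho+1$.

(ii) \emph{Strongly monotone lotteries.} For a set of ranks $Z\subseteq[n]$, let $g(Z)=\Pr[|S\cap Z|>\ell]$. Replacing $j\in Z$ by a better rank $j'\notin Z$ does not decrease $g$. Indeed, sets $S$ that contain both or neither of $j,j'$ are unaffected. Pair every set $S$ that contains only $j$ with $S'=(S\setminus\{j\})\cup\{j'\}$, taking $Y=0$ on sets not contained in $[\theta]$. The replacement exchanges the numbers $|S\cap Z|$ and $|S'\cap Z|$. It gives the larger one to $S'$, which is at least as likely as $S$.

Let $D^i\subseteq D$ be the event that more than $\ell$ finalists other than bidder $i$ have final bids above $t$. Fix the priority order and the values and bids of the other bidders. As $b_i$ falls, opponents move up, one at a time, into the rank that $i$ vacates. By the previous paragraph, the conditional probability of $D^i$ is a nonincreasing function of $b_i$. Since $b_i$ is independent of what we fixed,
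\[
\Pr[b_i>t,\ D^i]\le\Pr[b_i>t]\Pr[D^i]\le\frac{\lambda}{n}\Pr[D].
\]
When $D$ occurs, choose $\ell+1$ finalists with final bids above $t$. Then $D^i$ occurs for every other bidder $i$, so
\[
N\one_D\le(\ell+1)\one_D+\sum_i\one\{b_i>t\}\one_{D^i}.
\]
Thus $\E[N\one_D]\le(\ell+1+\lambda)\Pr[D]$, which gives $\kappa=3$.
\end{proof}

\subsection{Upper bound}

\begin{lemma}[Cost of overbidding]
\label{lem:cost}
Suppose $\lambda(t)>0$, bidder $1$ makes any bids $s'\ge b'>t$, and the others follow the common strategy. Then bidder $1$ wins at a price above $t$ with probability at most
\[
\frac{\kappa\,R(t)}{\min(1,\lambda(t))}.
\]
\end{lemma}

\begin{proof}
Fix the opponents' values and bids and the priority order. The bidders with first-round bids above $t$, bidder $1$ among them, fill an initial segment of the ranks. The ranks of the remaining bidders do not depend on $b'$. So the set of ranks whose holders have final bids above $t$ is the same for all $s'\ge b'>t$.

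Consequently, the probability of $D_\ell$ after the deviation equals its original probability conditional on $b_1>t$. By symmetry this is $\E[N\one_{D_\ell}]/\lambda$. Given $\ell$, the bids and the finalists, bidder $1$ wins with probability at most $1/\ell$. By Lemma~\ref{lem:crowd}, the probability in question is at most
\[
\sum_\ell\frac{\mu_\ell}{\ell}\cdot\frac{\E[N\one_{D_\ell}]}{\lambda}\le\kappa\,\frac{\max(1,\lambda)}{\lambda}\,R(t).\qedhere
\]
\end{proof}

We now prove parts 1 and 2 of Theorem~\ref{thm:main}. Fix a symmetric equilibrium. Give each bidder an independent index $u$, uniform on $(0,n)$, and write her value as $V(u)$ with $V$ nonincreasing. Let $X(u)$ be her probability of winning and $p(u)$ her expected payment. Then
\[
\int_0^nX(u)\,du=1,\qquad\int_0^np(u)\,du=\REV .
\]
A first-round bid of $0$ never leads to a loss, so $p\le VX$ almost everywhere. In particular $\REV$ is finite. Monotonicity gives $X(u)\le w:=y_1x_1$.

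The second-smallest index has density $(1-\frac1n)\,u\,(1-\frac un)^{n-2}$. For $u\le1$ this is at least $u(1-\frac1n)^{n-1}\ge u/e$. Hence
\begin{equation}
\label{eq:I}
I:=\int_0^1uV(u)\,du\le e\,\SPA,\qquad V(1)\le2I .
\end{equation}
We split the types at $u_0=1/(2\kappa)$.

\paragraph{Low types.} These pay at most the value they receive:
\begin{equation}
\label{eq:low}
\int_{u_0}^np(u)\,du\le\int_{u_0}^1V(u)\,du+V(1)\le2\kappa\int_{u_0}^1uV(u)\,du+2I .
\end{equation}

\paragraph{High types.} Let $u<u_0$ be a type that best responds, and let $v=V(u)$. The function $\lambda$ is nonincreasing and right-continuous, and it tends to $0$. So we may define
\[
c=c(u)=\min\{t\ge0:\lambda(t)\le2\kappa u\}.
\]
For $\eta>0$, consider the deviation $b'=c+\eta$, $s'=\max(c,v)+\eta$. It is no better than $b'$ followed by the dominant final bid, so it is not profitable. Let $W$ indicate that the deviator wins, and let $M$ be the highest value of an opponent. Her utility is
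\[
W\bigl(v-(\Pi-c)^+\bigr)-W\min(\Pi,c).
\]

The first term is always at least $-\eta$, because a winner pays at most $s'$. Suppose that $M\le v$ and no opponent's first-round bid exceeds $c$. Then the deviator is highest in both rounds. She wins with probability $w$, and when she does, $(\Pi-c)^+\le M$. Some opponent's first-round bid exceeds $c$ with probability at most $\lambda(c)\le2\kappa u$. So the first term has expectation at least
\[
w\bigl(\E[(v-M)^+]-2\kappa uv\bigr)-\eta=w\bigl(v-\E[\min(v,M)]-2\kappa uv\bigr)-\eta .
\]
The expectation of $W\min(\Pi,c)$ is $\int_0^c\Pr[W=1,\Pi>t]\,dt$, and Lemma~\ref{lem:cost} applies to each $t<c$.

The equilibrium utility is at most $wv-p(u)$. Comparing it with the deviation, letting $\eta\to0$ and using $w\le1$, we get
\begin{equation}
\label{eq:high}
p(u)\le2\kappa uV(u)+\E[\min(V(u),M)]+\int_0^{c(u)}\frac{\kappa R(t)}{\min(1,\lambda(t))}\,dt .
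\end{equation}

We integrate this over $u\in(0,u_0)$. Some opponent has a smaller index with probability at most $u$. Therefore
\[
\E[\min(V(u),M)]\le uV(u)+\E[M\one\{\text{all opponents have larger indices}\}].
\]
The last expectation is the payment of type $u$ in a second-price auction, and its integral over $(0,n)$ is $\SPA$.

For the last term of \eqref{eq:high}, note that $t<c(u)$ if and only if $2\kappa u<\lambda(t)$. For fixed $t$, the set of such $u\in(0,u_0)$ has length $\min(1,\lambda(t))/(2\kappa)$. By Tonelli's theorem, this term integrates to at most $\frac12\int_0^\infty R(t)\,dt=\frac12\REV$.

\paragraph{Adding up.} Together with \eqref{eq:low}, these estimates give
\[
\REV\le(2\kappa+3)I+\SPA+\tfrac12\REV .
\]
Since $\REV$ is finite, \eqref{eq:I} yields $\REV\le(4e\kappa+6e+2)\,\SPA\le(11\kappa+19)\,\SPA$. Taking $\kappa=4\rho+1$ and $\kappa=3$ proves parts 1 and 2.

\subsection{Lower bound}

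Let $\rho\ge722$ and $\beta=1$. Set
\[
K=\Bigl\lfloor\frac{\rho-2}{72}\Bigr\rfloor,\qquad k=36K+1,\qquad L=3K .
\]
Then $K\ge10$, $K\ge(\rho-74)/72\ge\rho/81$, and $\theta\ge2k\alpha$.

\subsubsection{Construction.}

Choose $a_1=\frac12$ and numbers $\frac1{100}>a_2>\dots>a_k>\frac1{2k}$ whose sum is $\frac12$. The lottery mixes two kinds of draw.
\begin{itemize}
\item With probability $1-\gamma$, make an \emph{ordinary draw}. Select one rank from $[k]$, rank $i$ with probability $a_i$. Add $\alpha-1$ ranks chosen uniformly from $\{k+1,\dots,\theta\}$.
\item With probability $\gamma$, make a \emph{special draw}. Select rank $k$. Also select rank $1$ with probability $4/k$, and rank $37$ otherwise. Add $\alpha-2$ ranks chosen uniformly from $\{k+1,\dots,\theta\}$.
\end{itemize}
An ordinary draw selects each rank in $\{k+1,\dots,\theta\}$ with probability $\frac{\alpha-1}{\theta-k}<\frac1{2k}$. So we can fix $\gamma>0$ small enough that
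\[
y_1>\dots>y_k>y_{k+1}=\dots=y_\theta,\qquad \omega:=y_1-y_2>0.48 .
\]
No shortlist contains two ranks from $[k-1]$, and only special draws contain two ranks from $[k]$.

Let $T_j=K^{-j}$ for $0\le j\le L$, and let $T_{L+1}=0$. For a small $\varepsilon>0$, the value is $0$ with probability $1-\varepsilon$ and $h_j$ with probability $\varepsilon(T_j-T_{j+1})$, where
\[
h_0=3,\qquad h_j=5K^{2j-1}\quad(1\le j\le L).
\]
Value $0$ bids $0$, and value $h_j$ bids $B_j$. Here $B_{-1}=0$ and
\begin{equation}
\label{eq:bids}
B_l-B_{l-1}=\frac{(n-1)\,\omega\,k}{\gamma\binom{n-1}{k-1}}\;\varepsilon^{2-k}K^{lk}\qquad(0\le l\le L).
\end{equation}
All $O(\cdot)$ terms below refer to $\varepsilon\to0$ with the other parameters fixed. We take $\varepsilon$ small enough that $B_0>h_L$.

The role of rank $37$ is as follows. Suppose that exactly $k$ bidders bid at least $B_{j-1}$, and that one of them has deviated to a bid strictly between $B_{j-1}$ and $B_j$. She expects $(k-1)/K=36$ opponents above her, so she holds rank $37$ with constant probability. A special draw then makes her pay $B_{j-1}$. A bidder tied at $B_{j-1}$ shares this risk with about $k$ others.

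\subsubsection{Calculation.}

Give each bidder an independent \emph{position} $r$, uniform on $[0,1/\varepsilon]$. Her value is $h_j$ if $r\in[T_{j+1},T_j)$, and $0$ if $r\ge1$. Sorting by increasing position gives the ranking by bid with uniform tie-breaking.

A bidder who makes a positive bid has finitely many distinct options.
\begin{itemize}
\item \emph{Level $j$}, for $0\le j\le L$, is the bid $B_j$. It amounts to a uniform position in $[T_{j+1},T_j)$.
\item \emph{Gap $j$}, for $0\le j\le L+1$, is any bid in $(B_{j-1},B_j)$, where $B_{L+1}=\infty$. It amounts to the position $T_j$.
\end{itemize}
All values are below $B_0$. So no opponent raises her bid, and a bidder with a positive bid passes nobody by raising it to her value. Such a bidder wins exactly when she is the best-ranked finalist.

Define $\phi(z)=0$ for $z\ge1$, and
\[
\phi(z)=4(1-z)^{k-1}+(k-4)\binom{k-1}{36}z^{36}(1-z)^{k-37}\qquad(0\le z<1).
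\]
By the beta integral, $\int_0^1\phi=\frac4k+\frac{k-4}k=1$. Put
\[
\psi(r)=\sum_{l=0}^LK^l\phi(K^lr),\qquad\text{so that}\quad\int_0^1\psi(r)\,dr=L+1 .
\]

\begin{lemma}
\label{lem:utility}
Uniformly in $r\in[0,1]$, a bidder with a positive bid and position $r$ wins with probability $y_1-(n-1)\omega\varepsilon r+O(\varepsilon^2)$. Her expected payment is $(n-1)\omega\varepsilon\,\psi(r)+O(\varepsilon^2)$.
\end{lemma}

\begin{proof}
She has rank $2$ with probability $(n-1)\varepsilon r+O(\varepsilon^2)$, and a worse rank with probability $O(\varepsilon^2)$. Ranks $1$ and $2$ are never selected together, so they win with probabilities $y_1$ and $y_2$. This proves the first claim.

Her expected payment is $\sum_l(B_l-B_{l-1})\Pr[\text{she wins and }\Pi\ge B_l]$. If $r\ge T_l$, nobody ranked below her bids $B_l$ or more. The $l$th term then vanishes, as does $\phi(K^lr)$.

Let $r<T_l$. A price of at least $B_l$ needs two finalists with positions below $T_l$, and hence at least $k-1$ such opponents. There are more than $k-1$ with probability $O(\varepsilon^k)$. Given that there are exactly $k-1$, her rank is distributed as $1+\Bin(k-1,K^lr)$. She then wins at a price of at least $B_l$ exactly when a special draw selects her as its rank $1$ or rank $37$. This has probability $\frac\gamma k\phi(K^lr)$. Hence
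\[
\Pr[\text{she wins and }\Pi\ge B_l]=\binom{n-1}{k-1}(\varepsilon K^{-l})^{k-1}\,\frac\gamma k\,\phi(K^lr)+O(\varepsilon^k).
\]
Multiply by \eqref{eq:bids} and sum over $l$.
\end{proof}

Let $r_j$ be the midpoint of $[T_{j+1},T_j]$, and let $P_j$ be the average of $\psi$ over this interval. Since $K\ge10$, we have $0.5K^{-j}\le r_j\le0.55K^{-j}$.

\begin{lemma}
\label{lem:estimates}
We have $P_0\le10/9$, $\psi(0)\ge4K^L$, and
\[
0.86K^j\le P_j<2.2K^j<\psi(T_j)\qquad(1\le j\le L).
\]
\end{lemma}

\begin{proof}
The bound on $\psi(0)$ follows from $\phi(0)=4$.

Let $A_m=e^{-m}m^m/m!$. This sequence decreases, since $A_{m+1}/A_m=(1+1/m)^m/e<1$. Stirling's bound $m!\le\sqrt{2\pi m}\,(m/e)^me^{1/(12m)}$ gives $A_{36}>1/16$. Thus
\[
\Pr[\Bin(36K,1/K)=36]=\frac{A_{36}\,A_{36K-36}}{A_{36K}}>\frac1{16}.
\]
It follows that $\phi(1/K)>(36K-3)/16>2.2K$. So $\psi(T_j)\ge K^{j-1}\phi(1/K)>2.2K^j$ for $1\le j\le L$.

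Let $\Phi(z)=\int_0^z\phi$. The second summand of $\phi$ is $\frac{k-4}{k}$ times the density of the $37$th smallest of $k$ independent uniform variables on $[0,1]$. For $z\le1$, Markov's inequality therefore gives
\[
\Phi(z)\le4z+\Pr[\Bin(k,z)\ge37]\le(4+k/37)z\le1.4Kz .
\]
For $j<L$, the integral of $\psi$ telescopes:
\[
\int_{T_{j+1}}^{T_j}\psi=\sum_{l=0}^L\bigl(\Phi(K^{l-j})-\Phi(K^{l-j-1})\bigr)=1-\Phi(K^{-j-1}).
\]
This is at most $1$, and it is at least $0.86$ if $j\ge1$. The interval has length between $0.9K^{-j}$ and $K^{-j}$. This proves the bounds on $P_j$ for $j<L$.

Finally, $K^{-L}P_L=\sum_{m=0}^L\Phi(K^{-m})$. This sum is at least $1$ and at most $2+1.4/(K-1)<2.2$.
\end{proof}

\subsubsection{Analysis.}

\paragraph{The bids form an equilibrium.} A bidder with value $0$ gets utility $0$ by bidding $0$, and she cannot get more.

Consider value $h_j$. By Lemma~\ref{lem:utility}, each positive bid gives utility
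\[
y_1h_j-(n-1)\omega\varepsilon\,C+O(\varepsilon^2),
\]
where the \emph{cost} $C$ is $h_jr_l+P_l$ at level $l$ and $h_jT_l+\psi(T_l)$ in gap $l$. The costs do not depend on $\varepsilon$. The bid $0$ is worse for small $\varepsilon$, because it is selected with probability $\alpha/n+O(\varepsilon)$ and $\alpha/n<y_1$. So it suffices to show that level $j$ has strictly the smallest cost.

By Lemma~\ref{lem:estimates}, the cost of level $j$ is at most $1.65+10/9<3$ if $j=0$. If $j\ge1$, it is less than $2.75K^{j-1}+2.2K^j<2.5K^j$. The other options fall into three groups.
\begin{enumerate}
\item \emph{Level $l$ or gap $l$ with $l<j$.} Here $j\ge1$, and the cost is at least $h_jr_{j-1}\ge2.5K^j$.
\item \emph{Gap $j$.} If $j=0$, the cost is at least $h_0T_0=3$. If $j\ge1$, it exceeds the cost of level $j$, because $T_j>r_j$ and $\psi(T_j)>P_j$.
\item \emph{Level $l$ or gap $l$ with $l>j$.} The cost is at least $0.86K^{j+1}$ if $l\le L$, and at least $4K^L$ in gap $L+1$. Both are at least $4K^j$.
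\end{enumerate}
There are finitely many values and options. Hence, for small $\varepsilon$, each $B_j$ is the unique optimal first-round bid of value $h_j$.

\paragraph{The revenue is large.} By Lemma~\ref{lem:utility},
\[
\REV=n\varepsilon\int_0^1(n-1)\omega\varepsilon\,\psi(r)\,dr+O(\varepsilon^3)=n(n-1)\varepsilon^2\,\omega\,(3K+1)+O(\varepsilon^3).
\]
The second-highest value equals $h_j$ only if two positions lie below $T_j$. A union bound gives
\[
\SPA\le\binom n2\varepsilon^2\sum_{j=0}^Lh_jT_j^2=\binom n2\varepsilon^2\Bigl(3+\frac{5L}K\Bigr)=9\,n(n-1)\varepsilon^2 .
\]
For small $\varepsilon$ we obtain $\REV/\SPA>0.16K\ge0.16\rho/81>\rho/600$.

\paragraph{The example survives perturbation.} Fix such an $\varepsilon$ and the bids $B_j$. Mix into $Y$ a small multiple of a product lottery with strictly decreasing weights. The result has full support and $y_1>\dots>y_\theta$. If desired, also spread the mass of each $h_j$ uniformly over a short interval around $h_j$ inside $(0,B_0)$, and let the whole interval bid $B_j$.

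Neither change affects the distribution of the opponents' bids in either round. A bidder still has finitely many distinct options, and the utility of each is continuous in the lottery and in her value. So the strict best responses persist under small enough changes. The strict revenue inequality persists by continuity as well. This proves part 3 of Theorem~\ref{thm:main}.

\section{Equilibria with Three Bidders}
\label{sec:three}

We turn to $n=\theta=3$, $\alpha=2$ and $\beta=1$. This is the smallest case of the mode $\mathcal N_{1,1}$ of~\cite{zhong}, in which one of the $\theta$ candidates is dropped and the second round is a second-price auction.

\subsection{A monotone lottery}

The large constants of Theorem~\ref{thm:main} are not needed merely to beat the second-price auction.

\begin{theorem}
\label{thm:small}
Let three values be independent and uniform on $\{0,12,18\}$. There is a strongly monotone lottery with full support and $y_1>y_2>y_3$ for which the bids $0$, $19$, $24$ form a symmetric equilibrium with $\REV>\SPA$.
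\end{theorem}

\begin{proof}
First take $Y(\{1,2\})=Y(\{1,3\})=\frac12$. All values are below $19$. So a bidder with a positive bid wins exactly when she has rank $1$, and her expected price is then the average of the two opposing bids. A bidder with a positive value who bids $0$ wins only if both opponents bid $0$, and then with probability $2/3$. Summing over the nine equally likely pairs of opposing values gives the following table, in which every entry is nine times the stated quantity.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
first-round bid & $0$ & $(0,19)$ & $19$ & $(19,24)$ & $24$ & $(24,\infty)$\\
\hline
probability of winning & $2/3$ & $1$ & $7/3$ & $4$ & $19/3$ & $9$\\
expected payment & $0$ & $0$ & $95/6$ & $38$ & $159/2$ & $129$\\
\hline
utility of value $12$ & $8$ & $12$ & $\mathbf{73/6}$ & $10$ & $-7/2$ & $-21$\\
utility of value $18$ & $12$ & $18$ & $157/6$ & $34$ & $\mathbf{69/2}$ & $33$\\
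\hline
\end{tabular}
\end{center}
Both positive values strictly prefer their prescribed bids, and the bid $0$ is optimal for value $0$ under any lottery. Moreover,
\[
\REV=\frac19\Bigl(\frac{95}6+\frac{159}2\Bigr)=\frac{286}{27},\qquad
\SPA=12\cdot\frac{20}{27}+6\cdot\frac7{27}=\frac{282}{27}.
\]
These finitely many strict inequalities persist for nearby lotteries with $Y(\{1,2\})>Y(\{1,3\})>Y(\{2,3\})>0$. Such lotteries have the required properties.
\end{proof}

\subsection{A nonmonotone lottery}

Without monotonicity, a strong bidder may prefer to qualify with the lowest bid and raise it later. She then pays another bidder's overbid, which that bidder almost never has to pay herself.

\begin{theorem}
\label{thm:unbounded}
For $n=\theta=3$, $\alpha=2$ and $\beta=1$, the ratio $\REV/\SPA$ is unbounded over all lotteries, three-point distributions and pure symmetric equilibria.
\end{theorem}

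\begin{proof}
Let $\tau\to0$ and $\eta=\tau^2/4$. Take $Y(\{1,3\})=1-\eta$ and $Y(\{2,3\})=\eta$, so that rank $3$ is always selected. The types and bids are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
type & probability & value & first-round bid & final bid\\
\hline
low & $1-\tau^2-\tau^3$ & $z=\tau^4$ & $z$ & $z$\\
middle & $\tau^2$ & $1$ & $B=2/\tau^2$ & $B$\\
high & $\tau^3$ & $H=20/\tau^2$ & $0$ & $H$\\
\hline
\end{tabular}
\end{center}

\emph{The low type} always faces a price of at least $z$. She cannot beat the utility $0$ that her bid gives her.

\emph{The middle type}, bidding $B$, loses whenever an opponent is high. She wins with probability $1-\eta$ against two low opponents, and with probability $\frac12$ against one low and one middle opponent. In both cases the price is $z$. Against two middle opponents she wins with probability $\frac13$, at price $B$. Her utility is
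\[
(1-2\tau^2)(1-\eta)+\tau^2-\tfrac13\tau^4B+O(\tau^3)=1-\tfrac{23}{12}\tau^2+O(\tau^3).
\]
A higher bid always has rank $1$ and, if selected, pays $B$ against two middle opponents. It gives at most $(1-\eta)(1-\tau^4B)=1-\frac{27}{12}\tau^2+O(\tau^4)$. A lower bid loses with probability at least $1-\eta$ whenever some opponent is middle. It gives at most $1-\frac{24}{12}\tau^2+O(\tau^4)$. So $B$ is optimal for small $\tau$.

\emph{The high type}, bidding $0$, never makes a loss. She has rank $3$ and wins unless an opponent is high. Her utility is therefore at least
\[
(1-2\tau^3)H-2\tau^2B-z=H-4-O(\tau).
\]
A bid in $(0,z)$ gives the same outcome if no opponent is high. Otherwise it leaves rank $3$ to a high opponent and gives utility $0$, so it is no better. The bid $z$ is selected with probability $\frac23+O(\tau^2)$, so it is worse. A bid above $z$ can have rank $3$ only if both opponents are middle. It gives at most $(1-\eta+\tau^4)H=H-5+O(\tau^2)$. So $0$ is optimal for small $\tau$.

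All three types are present with probability $(6-o(1))\tau^5$. In that case, with probability $1-\eta$, the high type wins and pays $B$. Hence $\REV\ge(12-o(1))\tau^3$. On the other hand,
\[
\SPA\le z+3(\tau^2+\tau^3)^2+3\tau^6H=(64+o(1))\tau^4 .
\]
The ratio tends to infinity.
\end{proof}

\section{Remarks and Future Work}

With i.i.d.\ values and a monotone lottery, the largest gain over the second-price auction is governed by $\theta/\alpha$, the number of candidates per finalist. Increasing $\theta$ and $\alpha$ in proportion keeps it bounded. So does using a product lottery. The linear growth comes from the joint law of the shortlist.

Our lower bounds are worst-case existence results. Each exhibits one equilibrium, and we do not claim that it is unique. Those in Theorems~\ref{thm:main} and~\ref{thm:unbounded} involve rare payments far above the payer's value, so they rely on risk neutrality and on bids being enforceable. Some irregularity of $F$ is unavoidable: if $F$ has a positive density on an interval and a nondecreasing virtual value, the second-price auction is optimal among individually rational mechanisms that always sell~\cite{myerson}.

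We leave open whether an unbounded gain can hold in every symmetric equilibrium of an auction that has one, and whether the linear gain is possible for a distribution with no atom at all. We have also not optimized the constants. For strongly monotone lotteries, the best constant is greater than $1$ and at most $52$.

\end{document}
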